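\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimal Gaussian regularisation for log-Sobolev inequalities\\ on convolutions of compactly supported measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Courtade and Wang showed that Gaussian noise of variance of order $1/n$ keeps the log-Sobolev constant bounded along the central limit theorem for bounded summands. We study how far the noise can be reduced. For every non-degenerate compactly supported law on $\R^d$ that satisfies a weak Diophantine condition, there is a sharp threshold at variance $\tau_*/(n\log n)$. The condition is necessary for boundedness at this scale. The constant $\tau_*\geq0$ depends only on the support, is positive when the support is finite, and has a closed form on the line. For Rademacher summands the order $1/n$ cannot be reduced, and we compute the limiting log-Sobolev constant exactly.
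\end{abstract}

\section{Introduction}

\subsection{Background}

Write $\gamma_t$ for the law $N(0,tI)$ on $\R^d$ and $\varphi_t$ for its density.
\begin{definition}
The \emph{log-Sobolev constant} $C_{LS}(\pi)\in[0,\infty]$ of a probability measure $\pi$ on $\R^d$ is the infimum of those $C$ for which every bounded Lipschitz $f$ satisfies
\[
\Ent_\pi(f^2):=\int f^2\log\frac{f^2}{\int f^2\,d\pi}\,d\pi\leq 2C\int|\nabla f|^2\,d\pi .
\]
The \emph{Poincar\'e constant} $C_P(\pi)\leq C_{LS}(\pi)$ is defined likewise from $\Var_\pi(f)\leq C\int|\nabla f|^2\,d\pi$.
\end{definition}

Throughout, $\mu$ is a probability measure on $\R^d$ whose support $A$ is compact and lies in no affine hyperplane. Let $X_1,X_2,\ldots$ be i.i.d.\ with law $\mu$, let $S_n=X_1+\dots+X_n$, and let $\nu_n$ be the law of $S_n/\sqrt n$. The constant $C_{LS}(\nu_n)$ may be infinite for every $n$, as it is when $A$ is finite. Any amount of Gaussian noise makes it finite \cite{Zim,BGMZ,CCN}, and we set
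\[
L_n(t):=C_{LS}(\nu_n*\gamma_{t/n})=\tfrac1n\,C_{LS}(\mu^{*n}*\gamma_t).
\]

Courtade and Wang \cite[Theorem 1.2]{CW} proved that
$C_{LS}(*_{i}\,\mu_i)\leq\sum_S r_S\,C_{LS}(*_{i\in S}\,\mu_i)$
for any finite family $(\mu_i)$ and any weights $r_S\geq0$ with $\sum_{S\ni i}r_S\geq1$ for all $i$. Keeping the noise and omitting one summand at a time shows that $L_n(t)$ is nonincreasing in $n$. In particular \cite[Example 1.7]{CW},
\begin{equation}\label{eq:CW}
L_n(t)\leq L_1(t)<\infty .
\end{equation}
Thus noise of variance $t/n$ suffices to keep the constant bounded. We ask whether $t$ may tend to zero with $n$, and how fast.

\subsection{Main results}

The answer involves three quantities. Let $\Lambda(\theta)=\log\EE e^{\theta\cdot X_1}$ and $J(\theta)=\theta\cdot\nabla\Lambda(\theta)-\Lambda(\theta)$, and let $\hat\mu$ be the characteristic function of $\mu$. Put
\[
\kappa=\sup_{\theta\neq0}\frac{2J(\theta)}{|\theta|^2}<\infty,
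\qquad
\beta=\limsup_{|\xi|\to\infty}\frac1{|\xi|^2}\log\frac1{1-|\hat\mu(\xi)|}\in[0,\infty].
\]
Exponential test functions give $L_n(t)\geq\kappa$ for all $n$ and $t$. We have $\beta=0$ whenever $1-|\hat\mu|$ decays at most polynomially. This covers laws with an absolutely continuous component, and laws on $\R$ with atoms at $0$, $1$ and an irrational non-Liouville number. If $|\hat\mu(\xi)|=1$ for some $\xi\neq0$, then $\beta=\infty$.

The third quantity depends only on the support.
\begin{definition}\label{def:trap}
A \emph{move} is a finitely supported $k:A\to\Z$ with $\sum_ak(a)=0$. Its displacement is $u_k=\sum_ak(a)a$. Given $z:A\to[0,1]$, the move is \emph{admissible} if $z(a)<1$ whenever $k(a)<0$. For $\tau>0$, the function $z$ is \emph{$\tau$-stable} if every admissible move satisfies
\[
\langle k,z\rangle:=\sum_ak(a)z(a)\leq\frac{|u_k|^2}{2\tau}.
\]
A \emph{$\tau$-trap} is a $\tau$-stable function that takes both values $0$ and $1$. Let $\tau_*$ be the supremum of those $\tau$ for which a $\tau$-trap exists, and let $\tau_*=0$ if there are none.
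\end{definition}

\begin{theorem}\label{thm:main}
Let $\mu$ have compact support $A\subset\R^d$, contained in no affine hyperplane. There are $c,C>0$, depending only on $A$, such that the following hold for every $\tau>0$, with $t_n=\tau/\log n$.
\begin{enumerate}[(a)]
\item If $\tau<\tau_*$, then $L_n(t_n)\geq n^{c(\tau_*-\tau)^2}$ for all large $n$.
\item If $\tau>\tau_*$, then $(L_n(t_n))_{n\geq2}$ is bounded if and only if $\beta<\infty$. If moreover $\beta=0$, then $L_n(t_n)\to\kappa$.
\item If $\beta<\infty$ and $0\leq\tau_*-\tau\leq c$, then $L_n(t_n)\leq n^{C(\tau_*-\tau)^2+o(1)}$, and the Poincar\'e constants $C_P(\nu_n*\gamma_{t_n/n})$ are bounded.
\end{enumerate}
\end{theorem}

\begin{remark}
Subadditivity gives $L_n(t')\leq L_n(t)+(t'-t)/n$ for $t'\geq t$. So polynomial growth holds for any sequence with $\limsup t_n\log n<\tau_*$. The upper bounds in (b) hold for any $t_n=o(n)$ with $\liminf t_n\log n>\tau_*$.
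\end{remark}

On the line the threshold is explicit. For $h>0$ let
\[
F_h(x)=h^2\big(\lfloor x/h\rfloor+\{x/h\}^2\big),
\]
where $\{\cdot\}$ is the fractional part. For $x\geq0$, this is the sum of the squared lengths of the pieces into which $h\Z$ cuts $[0,x]$.

\begin{theorem}\label{thm:line}
If $d=1$ and $A$ lies in no arithmetic progression, then
\[
\tau_*=\frac12\sup\Big\{F_h\big(\dist(e,\,A\setminus(e+h\Z))\big):\ h>0,\ e\in\{\min A,\max A\}\Big\}.
\]
In particular, $\tau_*>0$ exactly when $\min A$ or $\max A$ is isolated in $A$.
\end{theorem}

The case worked out in \cite{CW} is the Rademacher law, for which $\beta=\infty$. Here we find the exact limit of the left side of \eqref{eq:CW}.

\begin{theorem}\label{thm:rad}
Let $\mu$ be uniform on $\{-1,1\}$ and fix $t>0$. As $n\to\infty$, $L_n(t)$ decreases to
\[
K(t)=\int_0^1\frac{dx}{\vartheta(x)},\qquad
\vartheta(x)=2\sum_{j\in\Z}\varphi_t(x-2j).
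\]
\end{theorem}

\subsection{Discussion and related work}

When $\beta<\infty$, Theorem \ref{thm:main} reduces the noise in \eqref{eq:CW} by a factor of order $\log n$. When $\beta=0$, it also replaces $L_1(t)$ asymptotically by $\kappa$, which no amount of noise can improve.

No finitely supported law allows a gain of larger order. Indeed, suppose that an extreme point $a_0$ of the convex hull of $A$ is isolated in $A$, and let $r>0$ be its distance from the convex hull of $A\setminus\{a_0\}$. Then the indicator of $A\setminus\{a_0\}$ is an $(r^2/2)$-trap, so $\tau_*>0$. On the other hand, $\tau_*=0$ when $A$ is connected, by Proposition \ref{prop:trap}(i).

\begin{example}
For three points on the line with incommensurable gaps $g_1,g_2$, Theorem \ref{thm:line} gives $\tau_*=(g_1^2+g_2^2)/2$. So for any law with support $\{0,1,\sqrt2\}$,
\[
\lim_{n\to\infty}C_{LS}\big(\nu_n*\gamma_{\tau/(n\log n)}\big)=
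\begin{cases}\infty&\text{if }\tau<2-\sqrt2,\\ \kappa&\text{if }\tau>2-\sqrt2.\end{cases}
\]
The threshold is not controlled by the largest gap: $A=\{0,1,\dots,m\}\cup[m,m+1]$ has $\tau_*=m/2$.
\end{example}

For the Rademacher law, the bound obtained in \cite{CW} from \eqref{eq:CW} and \cite[Corollary 1]{CCN} is $6(4+t)e^{4/t}$. The true limit $K(t)$ has order $t^{3/2}e^{1/(2t)}$ as $t\to0$, by Laplace's method. Since $L_n(t)\geq K(t)$ for every $n$, we get $L_n(t_n)\to\infty$ whenever $t_n\to0$.

Definition \ref{def:trap} has the following interpretation. Suppose that about $n^{1-z(a)}$ summands lie near $a$. A move relocates a few of them and multiplies the probability of the counts by about $n^{\langle k,z\rangle}$. The noise covers the displacement at a cost of $n^{-|u_k|^2/(2\tau)}$. At a trap no move gains more than it costs, and the potential of $\mu^{*n}*\gamma_t$ has a well. This well has exponentially small mass, so entropy weighs it about $n$ times more heavily than variance does. Accordingly, parts (a) and (c) give a range of $\tau$ in which the log-Sobolev constant grows polynomially while the Poincar\'e constant stays bounded. We do not decide whether $L_n(t_n)$ is bounded at $\tau=\tau_*$, where (c) gives only $n^{o(1)}$.

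Inequality \eqref{eq:CW} has its origin in Courtade's version for Poincar\'e constants \cite{Cou}. The number $\kappa$ is the Polyak--\L ojasiewicz constant of the Cram\'er transform of $\mu$. Chewi and Stromme \cite{CS} identified such constants as low-temperature limits of rescaled log-Sobolev constants, for a fixed smooth potential. Their theorem does not apply here, but like them we separate a Gaussian region from a large deviation region and then remove a vanishing defect.

The effect of wells on functional inequalities is classical \cite{HKS,MS}. So is the role of the extreme atoms in the unimodality of lattice convolution powers \cite{OR}. Diophantine conditions in local limit theorems are studied in \cite{Bre}. The factor $\vartheta$ appears in the local limit theorem of Bobkov and Marsiglietti \cite{BM}, and $1/K(t)$ is the Lifson--Jackson effective diffusivity \cite{LJ} of the periodic potential $-\log\vartheta$.

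\section{Proofs}

Let $R$ be the diameter of $A$, let $\Sigma$ be the covariance of $\mu$, and let $B(a,r)$ denote an open ball. Let $W\sim\gamma_t$ be independent of $(X_i)$, and write $\rho$ for both the law and the density of $Y=S_n+W$. Put
\[
\|f\|^2=\int f^2\,d\rho,\qquad \cE(f)=\int|\nabla f|^2\,d\rho .
\]
In the proof of Theorem \ref{thm:main}, $t=\tau/\log n$ and $n$ is large. Error terms are uniform in $f$, and constants may depend on $\mu$ and $\tau$ unless we say otherwise. We may translate $\mu$ freely. We use the tensorisation of entropy and Gross's Gaussian and two-point inequalities \cite{Gro}.

\subsection{Traps and lower bounds}

\begin{proposition}\label{prop:trap}
Let $z$ be $\tau$-stable, with $0\in A$ and $z(0)=0$, and let $E=\{z<1\}$. There are a subspace $V$, a discrete subgroup $\Gamma\subset V^\perp$ and an additive map $\chi:\Gamma\to\R$ with the following properties. If $\Pi$ is the orthogonal projection onto $V^\perp$, then $\Pi E\subset\Gamma$, $z=\chi\circ\Pi$ on $E$, and
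\begin{equation}\label{eq:trap}
2\tau(\chi(g)+j)\leq|g+\Pi(a_1+\dots+a_j)|^2
\end{equation}
for all $g\in\Gamma$, $j\geq0$ and $a_1,\dots,a_j\in A\setminus E$. Moreover:
\begin{enumerate}[(i)]
\item $z$ is continuous and takes finitely many values. If $z$ is a trap, then $V\neq\R^d$ and $0<\mu(E\cap V)\leq\mu(E)<1$.
\item If $\beta<\infty$, then $z$ is a trap or $z\equiv0$.
\item $\tau_*\leq R^2/2$, and a $\tau_*$-trap exists if $\tau_*>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $k$ is supported in $E$, then both $\pm k$ are admissible, so $2\tau|\langle k,z\rangle|\leq|u_k|^2$. Hence $\chi(u_k):=\langle k,z\rangle$ is well defined, additive and continuous on the group generated by $E$. It extends to the closure $G$ of that group.

Let $V$ be the largest subspace contained in $G$. By the structure of closed subgroups of $\R^d$, the group $\Gamma=\Pi G=G\cap V^\perp$ is discrete. For $v\in V$ we have $|\chi(v)|=m|\chi(v/m)|\leq|v|^2/(2\tau m)$ for every integer $m\geq1$, so $\chi(v)=0$. Adding $\sum_i(\delta_{a_i}-\delta_0)$ to a move supported in $E$, and using continuity, gives $2\tau(\chi(g)+j)\leq|g+\sum_ia_i|^2$ for $g\in G$. Minimising over $g+V$ gives \eqref{eq:trap}.

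If $z(b)<z(a)$, then $\delta_a-\delta_b$ is admissible. Thus
\begin{equation}\label{eq:equi}
|z(a)-z(b)|\leq|a-b|^2/(2\tau)\qquad(a,b\in A).
\end{equation}
The set $\Pi E$ is finite, so $z$ takes finitely many values, and $E$, $A\setminus E$ and $E\cap V$ are relatively open in $A$. For a trap all three are nonempty, so they have positive measure, and \eqref{eq:trap} with $j=1$, $g=0$ excludes $\Pi=0$. This proves (i).

If $z$ is not a trap, then $E=A$. If also $\beta<\infty$, no nontrivial character of $\R^d$ equals $1$ on $A$. Then $G=\R^d$ and $z\equiv0$, which proves (ii).

Finally, \eqref{eq:equi} gives $\tau_*\leq R^2/2$. It also shows that a sequence of $\tau$-traps with $\tau\to\tau_*>0$ has a uniformly convergent subsequence. A move admissible for the limit is eventually admissible along the subsequence, so the limit is a $\tau_*$-trap.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
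Fix a $\tau_*$-trap with $z(0)=0$, and use the notation of Proposition \ref{prop:trap}. Put $\eps=(\tau_*-\tau)/3$, $\lambda=\tau_*/(\tau+2\eps)\geq1+\eps/\tau_*$ and $p=\mu(E\cap V)$. For $w\in\Gamma$ let
\[
m_l(w)=\PP(X_1,\dots,X_l\in E,\ \Pi S_l=w).
\]
These functions are finitely supported, and $m_{n-j}\leq p^{-j}m_n$. Choose $w_0$ to maximise $m_n(w)n^{-\lambda\chi(w)}$, and let $M=m_n(w_0)$. Then $0<M\leq\mu(E)^n$.

Let $\tilde\rho$ be the density of $\Pi Y-w_0$ on $V^\perp$. In this proof, $\varphi_t$ is the Gaussian density on $V^\perp$. Sorting by the number of summands outside $E$, and writing $u=g+\Pi(a_1+\dots+a_j)$, we have
\[
\tilde\rho(x)=\sum_{j=0}^n\int_{(A\setminus E)^j}\sum_{g\in\Gamma}\binom nj m_{n-j}(w_0+g)\,\varphi_t(x-u)\,d\mu^{j}(a).
\]
The term $(j,g)=(0,0)$ equals $M\varphi_t(x)$. By the choice of $w_0$ and \eqref{eq:trap},
\[
\binom nj m_{n-j}(w_0+g)\leq\frac{M}{p^jj!}\,n^{j+\lambda\chi(g)}
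\leq\frac{M}{p^jj!}\,n^{-\eps j/\tau_*+|u|^2/(2\tau+4\eps)} .
\]
Cauchy--Schwarz gives $|u|^2/(\tau+\eps)\leq|x-u|^2/\tau+|x|^2/\eps$. Hence
\[
n^{|u|^2/(2\tau+4\eps)}\varphi_t(x-u)\leq\varphi_t(0)\,n^{|x|^2/(2\eps)}\,n^{-\eps|u|^2/(2\tau_*^2)} .
\]
Since $\Gamma$ is discrete, the sum of the last factor over any coset of $\Gamma$ is bounded uniformly in $n$ and in the coset. Its sum over $\Gamma\setminus\{0\}$, if this set is nonempty, is $O(n^{-\eps g_0^2/(2\tau_*^2)})$, where $g_0$ is the shortest nonzero length in $\Gamma$. The terms with $j\geq1$ carry a factor $n^{-\eps/\tau_*}$. So there is $c_0>0$, depending only on the trap, such that for large $n$
\[
M\varphi_t(x)\leq\tilde\rho(x)\leq M\varphi_t(x)+Mn^{|x|^2/(2\eps)-c_0\eps}.
\]

Take $r=\eps\sqrt{c_0}/2$. Under $\tilde\rho$, the ball $B(0,r)$ has mass at least $M/2$, and $B(0,2r)$ has mass at most $2M$. The annulus between them has mass at most $Mn^{-c_0\eps^2/(8\tau_*)+o(1)}$. Let $f$ be $(1/r)$-Lipschitz, equal to $1$ on the smaller ball and to $0$ outside the larger. By Jensen's inequality,
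\[
\Ent_{\tilde\rho}(f^2)\geq\int f^2\,d\tilde\rho\cdot\log\frac1{\tilde\rho(f\neq0)}\geq\frac M2\log\frac1{2M}\geq c'nM .
\]
Projection does not increase the log-Sobolev constant, so $L_n(t)\geq n^{c_0\eps^2/(8\tau_*)-o(1)}$.
\end{proof}

\begin{proposition}\label{prop:liouville}
If $\beta=\infty$, then $\limsup_nL_n(\tau/\log n)=\infty$ for every $\tau>0$.
\end{proposition}

\begin{proof}
There is a sequence of pairs $(\xi,n)$ along which $|\xi|\to\infty$, $|\xi|^2/\log n\to0$ and $1-|\hat\mu(\xi)|\leq n^{-3}$. Let $\omega=\arg\hat\mu(\xi)$, and let $D_i\in[-\pi,\pi)$ be congruent to $\xi\cdot X_i-\omega$ modulo $2\pi$. Then $\EE D_i^2\leq\frac{\pi^2}2\EE(1-\cos D_i)\leq5n^{-3}$. Therefore $T=\xi\cdot Y-n\omega$ satisfies
\[
\EE\dist(T,2\pi\Z)^2\leq5/n+t|\xi|^2\to0 .
\]
Fix a smooth $H$ such that $H(s)-s$ is $2\pi$-periodic and $H'=0$ on $[-1,1]$. As a function of $Y$, $H(T)$ has variance at least $c'n|\xi|^2$ and energy $|\xi|^2\EE H'(T)^2=o(|\xi|^2)$. So $C_P(\rho)/n\to\infty$ along the sequence.
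\end{proof}

\subsection{Moderate tilts}

For the upper bounds, assume that $\beta<\infty$ and that $\mu$ is centred. Let $d\mu_\theta=e^{\theta\cdot a-\Lambda(\theta)}d\mu(a)$, with covariance $\Sigma_\theta$. Under $\PP_\theta$ the $X_i$ are i.i.d.\ with law $\mu_\theta$. Put $\bar S=S_n-n\nabla\Lambda(\theta)$, and let $\psi$ be the characteristic function of $X_1-\nabla\Lambda(\theta)$ under $\PP_\theta$.

By strong convexity, the equation $x=n\nabla\Lambda(\theta)+t\theta$ defines a diffeomorphism $\theta=\theta(x)$ of $\R^d$. Its Jacobian matrix is $(n\Sigma_\theta+tI)^{-1}$, and
\begin{equation}\label{eq:size}
c'n\min(|\theta|,1)\leq|x|\leq C'n|\theta| .
\end{equation}
For any event $\Omega$ determined by $X_1,\dots,X_n$, a change of measure gives
\begin{equation}\label{eq:tilt}
\EE[\mathbf 1_\Omega\,\varphi_t(x-S_n)]=e^{-nJ(\theta)-t|\theta|^2/2}\,\EE_\theta[\mathbf 1_\Omega\,\varphi_t(\bar S)].
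\end{equation}
Let $\ell_n=(\log n)/(200R)$. If $|\theta|\leq2\ell_n$, then $\mu_\theta\geq n^{-1/100}\mu$, and so $\Sigma_\theta\geq n^{-1/100}\Sigma$. Define
\[
U(x)=nJ(\theta)+\tfrac t2|\theta|^2+\tfrac12\log\det(2\pi n\Sigma_\theta),\qquad\theta=\theta(x).
\]

\begin{proposition}\label{prop:llt}
The numbers $b_n=\sup\{|\log\rho(x)+U(x)|:|\theta(x)|\leq2\ell_n\}$ are bounded. If $\beta=0$, then $b_n\to0$.
\end{proposition}

\begin{proof}
For fixed $\sigma>0$ put $s=\sigma/\log n$ and
\[
\Phi(\sigma)=\det(2\pi n\Sigma_\theta)^{1/2}\,\EE_\theta\varphi_s(\bar S)
=\det\Big(\frac{n\Sigma_\theta}{2\pi}\Big)^{1/2}\int\psi(\xi)^ne^{-s|\xi|^2/2}\,d\xi .
\]
By \eqref{eq:tilt}, $\rho e^U=\Phi(\tau)$. All estimates below are uniform in $|\theta|\leq2\ell_n$. The function
\[
q(\xi)=(1-|\psi(\xi)|^2)^{1/2}=2^{-1/2}\|e^{i\xi\cdot(X_1-X_2)}-1\|_{L^2(\PP_\theta)}
\]
is even and subadditive, and $|\psi|^n\leq e^{-nq^2/2}$.

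Fix $M>0$ with $dM^2\beta<1/4$, and cover $\R^d$ by the cubes $Q_l=M\sqrt{\log n}\,(l+[-\frac12,\frac12]^d)$, $l\in\Z^d$. For $|\xi|\leq\pi/R$ we have $q(\xi)^2\geq4\pi^{-2}\,\xi\cdot\Sigma_\theta\xi$. On the rest of $2Q_0$, the definition of $\beta$ and the fact that $|\hat\mu|<1$ off the origin give
\[
q(\xi)^2\geq n^{-1/50}(1-|\hat\mu(\xi)|^2)\geq n^{-1/2}
\]
for large $n$. Consequently $\det(n\Sigma_\theta)^{1/2}\int_{2Q_0}e^{-nq^2/8}\leq C_d$ for large $n$, where $C_d$ depends only on $d$.

The same two bounds show that $Q_0$ contributes $1+o(1)$ to $\Phi(\sigma)$. Indeed, substitute $\xi=(n\Sigma_\theta)^{-1/2}\zeta$. For bounded $\zeta$ we have $n|\xi|^3\to0$, so $\psi(\xi)^n\to e^{-|\zeta|^2/2}$. The first bound gives domination on $|\xi|\leq\pi/R$, and the second makes the remainder negligible.

If $\xi_l$ minimises $q$ on $Q_l$, then $q(\xi-\xi_l)\leq2q(\xi)$ on $Q_l$. Hence $\int_{Q_l}|\psi|^n\leq\int_{2Q_0}e^{-nq^2/8}$, and
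\[
|\Phi(\sigma)-1|\leq C_d\sum_{l\neq0}e^{-\sigma M^2|l|^2/8}+o(1).
\]
If $\beta=0$, then $M$ is arbitrary, so $\Phi(\tau)\to1$. In general, $\Phi(\sigma)$ is bounded above for each $\sigma$, and $\Phi(\sigma_0)\geq1/2$ for some fixed $\sigma_0>\tau$. By H\"older's inequality, $\log(\sigma^{d/2}\Phi(\sigma))$ is convex in $1/\sigma$. The upper bound at $2\sigma_0$ and the lower bound at $\sigma_0$ therefore give a positive lower bound at $\tau$.
\end{proof}

\begin{proposition}\label{prop:bulk}
Let $r_n=n^{3/5}$. If $f$ is supported in $Z_0=\{|x|\leq2r_n\}$, or in $Z_1=\{|x|\geq r_n,\ |\theta(x)|\leq2\ell_n\}$, then
\[
\Ent_\rho(f^2)\leq2n\big(e^{2b_n}\kappa+o(1)\big)\cE(f)+o(1)\|f\|^2 .
\]
In the second case, also $\|f\|^2=O(n^{4/5})\,\cE(f)$.
\end{proposition}

\begin{proof}
On $Z_0$ we have $n|\theta|^3\to0$ by \eqref{eq:size}. Let $g$ be the density of $N(0,n\Sigma)$. Taylor expansion of $U$ gives
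\begin{equation}\label{eq:central}
|\log(\rho/g)|\leq b_n+o(1)\quad\text{on }Z_0 .
\end{equation}
We use the perturbation argument of \cite{HS}. With $m=\int f^2g$, the function $f^2\log(f^2/m)-f^2+m$ is nonnegative, and its $\rho$-integral is at least $\Ent_\rho(f^2)$. Thus
\[
\Ent_\rho(f^2)\leq e^{b_n+o(1)}\Ent_g(f^2)+m\,\rho(Z_0^c).
\]
Here $m=O(\|f\|^2)$, $\rho(Z_0^c)\to0$ and $C_{LS}(g)=n\|\Sigma\|_{\mathrm{op}}\leq n\kappa$. A second use of \eqref{eq:central} settles the first case.

On $Z_1$ we have $|\theta|\geq c'n^{-2/5}$, and the Jacobian matrix of $\theta$ is $O(n^{-0.99})$. As a function of $x$, $nJ(\theta)+t|\theta|^2/2$ is the Legendre transform of $n\Lambda+t|\cdot|^2/2$, so its gradient is $\theta$. The third derivatives of $\Lambda$ are bounded, so $\nabla U=\theta+O(n^{-0.98})$. Expanding $\int|\nabla f-f\theta/2|^2e^{-U}\geq0$ and integrating by parts gives
\begin{align*}
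\int|\nabla f|^2e^{-U}&\geq\int f^2\Big(\tfrac12\theta\cdot\nabla U-\tfrac12\operatorname{div}\theta-\tfrac14|\theta|^2\Big)e^{-U}\\
&\geq\big(\tfrac14-o(1)\big)\int f^2|\theta|^2e^{-U}.
\end{align*}
Therefore
\begin{equation}\label{eq:hardy}
\int f^2|\theta|^2\,d\rho\leq(4e^{2b_n}+o(1))\,\cE(f),\qquad\|f\|^2=O(n^{4/5})\,\cE(f).
\end{equation}

Normalise $\|f\|=1$ and put $v=f\sqrt\rho$. The Euclidean form of Gross's inequality states that
\[
\int v^2\log v^2\leq s\int|\nabla v|^2-\tfrac d2\log(\pi e^2s)\qquad(s>0).
\]
On $Z_1$ we have $|\nabla\log\rho|\leq(|x|+nR)/t\leq n^2$. Taking $s=n^{-4}$ thus gives $\int v^2\log v^2\leq\cE(f)+O(\log n)$. Also $-\log\rho\leq n\kappa|\theta|^2/2+O(\log n)$ on $Z_1$. Hence
\[
\Ent_\rho(f^2)=\int v^2\log v^2-\int f^2\log\rho\,d\rho\leq\cE(f)+\frac{n\kappa}2\int f^2|\theta|^2\,d\rho+O(\log n),
\]
and \eqref{eq:hardy} completes the proof.
\end{proof}

\subsection{Large tilts}

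The next proposition is the only place in the upper bound where the threshold enters. Let $Z_2=\{|\theta(x)|\geq\ell_n\}$, and write $\pi_w=N(w,tI)$.

\begin{proposition}\label{prop:edge}
Every $f$ supported in $Z_2$ satisfies $\|f\|^2\leq\Theta_n\,t\,\cE(f)$. Here $\Theta_n=22$ if $\tau>\tau_*$, while for $\tau\leq\tau_*$
\[
\Theta_n=n^{D+o(1)},\qquad D=\frac{d^2R^2}{2\tau}\Big(1-\frac\tau{\tau_*}\Big)^2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: some ball contains few summands.} Let $3r>0$ be the minimal width of $A$. Let $x\in Z_2$ and $\theta=\theta(x)$, and let $a_-$ and $a_+$ minimise and maximise $\theta\cdot a$ on $A$. Since $\inf_{a\in A}\mu(B(a,r))>0$, there is a fixed $\alpha\in(0,1/5)$ with
\[
\mu_\theta(B(a_-,r))\leq e^{-r|\theta|}/\mu(B(a_+,r))\leq n^{-2\alpha}.
\]
Let $\Omega$ be the event that some ball $B(a,r)$ with $a\in A$ contains at most $n^{1-\alpha}$ of $X_1,\dots,X_n$. The binomial tail bound gives $\PP_\theta(\Omega^c)\leq\exp(-n^{1-\alpha})$.

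To condition on $Y=x$, we need a crude lower bound on the tilted density. Uniformly in $\theta\in\R^d$, we have $\log\psi(\xi)=-\frac12\xi\cdot\Sigma_\theta\xi+O(|\xi|^3)$ near $0$. So for a small $c'>0$, $\operatorname{Re}\psi^n\geq0$ when $|\xi|\leq c'n^{-1/3}$, and $\operatorname{Re}\psi^n\geq1/2$ when $|\xi|\leq c'n^{-1/2}$. With $s=n^{3/4}$, it follows that
\[
\EE_\theta e^{-|\bar S|^2/(2s)}=\int\operatorname{Re}\psi^n\,d\gamma_{1/s}\geq c''n^{-d/8}-e^{-c''n^{1/12}}\geq n^{-d}.
\]
By Jensen's inequality, $\EE_\theta e^{-|\bar S|^2/(2t)}\geq n^{-ds/t}\geq\exp(-n^{4/5})$. Now \eqref{eq:tilt} gives
\[
\PP(\Omega^c\mid Y=x)\leq\exp(n^{4/5}-n^{1-\alpha})\leq1/2\qquad(x\in Z_2).
\]
Hence
\begin{equation}\label{eq:half}
\|f\|^2\leq2\,\EE[f(Y)^2\mathbf 1_\Omega].
\end{equation}

\emph{Step 2: finitely many moves suffice.} Fix $\tau_1>\tau_*$ with $\tau_1\geq\tau$. Let $A_m$ be a maximal $m^{-2}$-separated subset of $A$. Call $z:A_m\to[0,1]$ \emph{depleted} if $\min z=0$ and $z\geq\alpha/2$ on $A_m\cap B(a,r/2)$ for some $a\in A$. We claim that there is $m$, with $m^{-2}<r/2$, such that every depleted $z$ has a move $k$ on $A_m$ satisfying
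\begin{equation}\label{eq:move}
\begin{gathered}
\|k\|_1\leq m,\qquad z\leq1-1/m\ \text{ on }\{k<0\},\\
\lambda_k:=|u_k|+1/m\leq2dR,\qquad\langle k,z\rangle\geq\lambda_k^2/(2\tau_1)+1/m .
\end{gathered}
\end{equation}

Suppose not, and take a counterexample $z_m$ for every large $m$. Along a subsequence, the centres of the associated balls converge to some $a$. Along a further subsequence, the graphs of $z_m$ converge in Hausdorff distance to a compact set $\mathcal G\subset A\times[0,1]$, which projects onto $A$. Put $z(b)=\min\{s:(b,s)\in\mathcal G\}$. Every $b\in A$ is a limit of points $b_m\in A_m$ with $z_m(b_m)\to z(b)$. Also $\min z=0$ and $z(a)\geq\alpha/2$. By Proposition \ref{prop:trap}(ii), and since $\tau_1>\tau_*$, the function $z$ is not $\tau_1$-stable. Choose an admissible $k$ with $2\tau_1\langle k,z\rangle>|u_k|^2$ and with $\|k\|_1$ minimal.

We check that $|u_k|\leq dR$. Write $k$ as a sum of $\|k\|_1/2$ moves $\delta_b-\delta_{b'}$ with $k(b)>0>k(b')$, and call their displacements $v_i$. Every partial sum is admissible. A vertex of the nonempty polytope $\{(y_i):0\leq y_i\leq1,\ \sum y_iv_i=u_k/2\}$ has at most $d$ fractional coordinates. Rounding them splits $k=k'+k''$ with $|u_{k'}-u_k/2|\leq dR/2$. If $|u_k|>dR$, then $|u_{k'}|^2+|u_{k''}|^2<|u_k|^2$. Both parts are then nonzero and one of them violates stability, contrary to minimality.

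Replace each $b$ in the support of $k$ by $b_m$. For large $m$, the resulting move satisfies \eqref{eq:move} for $z_m$. This contradiction proves the claim, and we fix such an $m$.

\emph{Step 3: moves increase probability.} Partition $A$ into Voronoi cells of $A_m$, breaking ties by a fixed order. Each cell has positive measure and lies within $m^{-2}$ of its centre. Let $N=(N_a)_{a\in A_m}$ count the summands in the cells, and let $P(N)$ be its multinomial probability. Put $N_*=1+\max_aN_a\geq n/|A_m|$, and define $z$ by $N_a+1=N_*^{1-z(a)}$.

On $\Omega$ this $z$ is depleted. For each $N$ with depleted $z$, choose $k=k(N)$ as in \eqref{eq:move}. Where $k(a)<0$ we have $N_a+1\geq N_*^{1/m}\to\infty$. So $N+k$ is a count vector, and
\[
\frac{P(N+k)}{P(N)}\geq c'\prod_a(N_a+1)^{-k(a)}=c'N_*^{\langle k,z\rangle}\geq c''n^{\langle k,z\rangle}.
\]
Thus, uniformly in such $N$,
\begin{equation}\label{eq:gain}
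P(N)\leq n^{\lambda_k^2/(2\tau_1)}P(N)\leq o(1)\,P(N+k).
\end{equation}
Couple the conditional laws of $S_n$ given the counts $N$ and $N+k$ by sharing all common summands. The two sums $w$ and $w+u$ then satisfy $|u-u_k|\leq\|k\|_1m^{-2}$, so $|u|\leq\lambda_k$.

\emph{Step 4: comparing two Gaussians.} On the set
\[
H=\{x:(x-w)\cdot u\geq\tfrac12(1-\tau/\tau_1)|u|^2\}
\]
we have $\pi_w\leq n^{\lambda_k^2/(2\tau_1)}\pi_{w+u}$. Moreover $\pi_w(H)\geq h_n$, where $h_n$ is the probability that a standard normal variable exceeds $(1-\tau/\tau_1)dR/\sqrt t$. Let $e_0$ and $e_1$ be the means of $f$ under $\pi_w$ and $\pi_{w+u}$. Integrating $(e_0-e_1)^2\leq2(f-e_0)^2+2(f-e_1)^2$ over $H$ against $\pi_w$ gives
\[
h_n(e_0-e_1)^2\leq2\Var_{\pi_w}(f)+2n^{\lambda_k^2/(2\tau_1)}\Var_{\pi_{w+u}}(f).
\]
Since $e_0^2\leq2e_1^2+2(e_0-e_1)^2$, the Gaussian Poincar\'e inequality yields
\[
\pi_w(f^2)\leq2\pi_{w+u}(f^2)+\frac{5t}{h_n}\Big(\pi_w(|\nabla f|^2)+n^{\lambda_k^2/(2\tau_1)}\pi_{w+u}(|\nabla f|^2)\Big).
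\]

Average over the coupling, multiply by $P(N)$, and sum over all $N$ with depleted $z$. The map $N\mapsto N+k(N)$ has bounded multiplicity. So \eqref{eq:half} and \eqref{eq:gain} give
\[
\tfrac12\|f\|^2\leq o(1)\|f\|^2+(5+o(1))\,h_n^{-1}t\,\cE(f).
\]
We may therefore take $\Theta_n=11/h_n$. If $\tau>\tau_*$, choose $\tau_1=\tau$, so that $h_n=1/2$. Otherwise use the Gaussian tail asymptotics and let $\tau_1\downarrow\tau_*$.
\end{proof}

To pass to entropy, we reuse the noise for each summand, as in \cite[Example 1.7]{CW}.

\begin{proposition}\label{prop:defect}
For every $f$, $\ \Ent_\rho(f^2)\leq4nt\,\cE(f)+o(n/t)\|f\|^2$.
\end{proposition}

\begin{proof}
Lemma 1 of \cite{CCN} states that, for probability measures $\pi\ll\nu$ and $g\geq0$,
\[
\pi(g)\log\frac{\pi(g)}{\nu(g)}\leq\Ent_\pi(g)+\pi(g)\log\int\frac{d\pi}{d\nu}\,d\pi .
\]
Take $\nu=\mu*\gamma_t$ and $\pi=\pi_a$ with $a\in A$. For every $r>0$, restricting $\mu$ to $B(a,r)$ and using Jensen's inequality bounds the last integral by $e^{r^2/t}/\mu(B(a,r))$. Its logarithm is therefore $o(1/t)$, uniformly in $a$. Hence
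\begin{align*}
\Ent_\nu(f^2)&=\int\Big(\Ent_{\pi_a}(f^2)+\pi_a(f^2)\log\frac{\pi_a(f^2)}{\nu(f^2)}\Big)d\mu(a)\\
&\leq4t\,\nu(|\nabla f|^2)+o(1/t)\,\nu(f^2).
\end{align*}
Tensorise entropy over $(X_1,W),X_2,\dots,X_n$. Removing $W$ from the conditioning can only increase an expected conditional entropy, so
\[
\Ent(f^2(Y))\leq\sum_{i=1}^n\EE\Ent\big(f^2(Y)\mid(X_l)_{l\neq i}\big).
\]
Apply the inequality for $\nu$ to each term.
\end{proof}

\subsection{Combining the regions}

We need to remove a small defect with little loss in the constant. A step of this kind also occurs in \cite{CS}. We prove the version used here.

\begin{proposition}\label{prop:tight}
For each $\eps\in(0,1/4)$ there is $\delta>0$ with the following property. If a probability measure $\pi$ satisfies $\Ent_\pi(f^2)\leq2C\pi(|\nabla f|^2)+\delta\pi(f^2)$ for all $f$, then $C_{LS}(\pi)\leq(1+4\eps)C$.
\end{proposition}

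\begin{proof}
Let $w(v)=v^{-2}\big((1+v)^2\log[(1+v)^2]-(1+v)^2+1\big)$, with $w(0)=2$. This function is continuous and nonnegative, and it tends to infinity as $|v|\to\infty$. It is increasing on $[-1,\infty)$, where it equals $4\int_0^1(1-s)(1+\log(1+sv))\,ds$.

Choose $\eta\in(0,\eps)$ such that $w\geq2-\eps$ outside $(-1/\eta,-\eta)$. Put $s_i=\eta^{-2i}$ for $1\leq i\leq m:=\lceil2/\eps\rceil$. For any real $y$, at most one $y/s_i$ lies in that interval. Thus
\begin{equation}\label{eq:avg}
\bar w(y):=\frac1m\sum_iw(y/s_i)\geq2-2\eps .
\end{equation}

Set $\delta=\eps/(s_m^2+1)$. It suffices to treat $f=a+g\geq0$ with $\pi(g)=0$ and $\pi(g^2)=1$. Put $I=2C\pi(|\nabla g|^2)$ and $\Psi(s)=\Ent_\pi((s+g)^2)$. By hypothesis, $\Psi(s)\leq I+\eps$ for $0<s\leq s_m$. For all $s>0$,
\[
\pi\big(g^2w(g/s)\big)-\Psi(s)=(s^2+1)\log(1+s^{-2})-1\in[0,s^{-2}].
\]
Hence $\pi(g^2\bar w(g))\leq I+2\eps$, and \eqref{eq:avg} gives $I\geq2-4\eps\geq1$.

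If $a\leq s_m$, then $\Psi(a)\leq I+\eps$. If $a>s_m$, then $w(y/a)\leq\bar w(y)+2\eps$ for all $y\geq-a$. For $y\geq0$ this follows from monotonicity, and for $y<0$ from $w(y/a)\leq2$ and \eqref{eq:avg}. In both cases $\Psi(a)\leq I+4\eps\leq(1+4\eps)I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
By Proposition \ref{prop:liouville}, we may assume $\beta<\infty$. We use IMS localisation \cite{Sim}. Fix a smooth $\omega$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. Put $\omega_1=\omega(|x|/r_n)$, $\omega_2=\omega(|\theta(x)|/\ell_n)$ and
\[
f_0=f\cos\omega_1,\qquad f_1=f\sin\omega_1\cos\omega_2,\qquad f_2=f\sin\omega_1\sin\omega_2 .
\]
Then $f_i$ is supported in $Z_i$, and $\sum f_i^2=f^2$. Both $\nabla\omega_1$ and $\nabla\omega_2$ are $O(n^{-3/5})$, and the cross terms cancel, so
\begin{equation}\label{eq:ims}
\sum_i\cE(f_i)\leq\cE(f)+O(n^{-6/5})\|f\|^2 .
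\end{equation}
Entropy is convex and homogeneous, so $\Ent_\rho(f^2)\leq\sum_i\Ent_\rho(f_i^2)$. Propositions \ref{prop:edge} and \ref{prop:defect} give $\Ent_\rho(f_2^2)\leq o(n\Theta_n)\cE(f_2)$. Together with Proposition \ref{prop:bulk}, this yields
\[
\Ent_\rho(f^2)\leq2n\big(e^{2b_n}\kappa+o(\Theta_n)\big)\cE(f)+\big(o(1)+O(\Theta_nn^{-1/5})\big)\|f\|^2 .
\]

If $\tau>\tau_*$, the defect tends to zero, and Proposition \ref{prop:tight} gives $L_n(t)\leq e^{2b_n}\kappa+o(1)$. Since $L_n(t)\geq\kappa$, Proposition \ref{prop:llt} now proves (b).

For (c), shrink $c$ so that $0\leq\tau_*-\tau\leq c$ forces $\tau\geq\tau_*/2$ and $D<1/5$. The defect again tends to zero. Hence $L_n(t)\leq n^{D+o(1)}$, and $D\leq d^2R^2\tau_*^{-3}(\tau_*-\tau)^2$.

For the Poincar\'e constant, subtract a constant from $f$ so that $f_0$ has mean zero under $N(0,n\Sigma)$. Then $\|f_0\|^2=O(n)\cE(f_0)$, by \eqref{eq:central} and the Gaussian Poincar\'e inequality. Propositions \ref{prop:bulk} and \ref{prop:edge} give the same bound for $f_1$ and $f_2$. Summing, and absorbing the error in \eqref{eq:ims}, gives $\Var_\rho(f)\leq\|f\|^2=O(n)\cE(f)$.
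\end{proof}

\subsection{The results on the line}

\begin{proof}[Proof of Theorem \ref{thm:line}]
The function $F_h$ is continuous and strictly increasing on $\R$, and
\[
F_h(x)=hx-h^2\{x/h\}(1-\{x/h\})=\min_{l\in\Z}\big((x-lh)^2+lh^2\big)\leq x^2 .
\]
The quantity $\{y\}(1-\{y\})$ is a concave increasing function of $\dist(y,\Z)$ that vanishes at zero, so it is subadditive. Hence $F_h$ is superadditive.

For the lower bound, translate and reflect so that $e=\min A=0$. Suppose that $b=\dist(0,A\setminus h\Z)$ is positive, and put $T=F_h(b)$. Define $z(a)=ha/T$ for $a<b$, and $z(a)=1$ otherwise. Points of $A$ below $b$ lie in $h\Z$, so they satisfy $ha=F_h(a)<T$. For an admissible $k$, let $v=\sum_{a<b}k(a)a\in h\Z$. Since $k(a)\geq0$ for $a\geq b$,
\[
T\langle k,z\rangle=hv+T\sum_{a\geq b}k(a)\leq F_h(v)+\sum_{a\geq b}k(a)F_h(a)\leq F_h(u_k)\leq u_k^2 .
\]
So $z$ is a $(T/2)$-trap.

Conversely, let $z$ be a $(T/2)$-trap with $z(0)=0$. In Proposition \ref{prop:trap} we have $V=\{0\}$, so $\Gamma=\{0\}$ or $\Gamma=h\Z$ with $h>0$.

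If $\Gamma=\{0\}$, then $jT\leq(a_1+\dots+a_j)^2$ for all nonzero $a_i\in A$. If $A$ contained points of both signs, these sums could be kept bounded as $j\to\infty$. So $0$ is an endpoint of $A$, and $T\leq a^2=F_h(|a|)$ for every nonzero $a\in A$ and every $h>R$.

If $\Gamma=h\Z$, write $T\chi(g)=sg$, and reflect so that $s\geq0$. Taking $g=h$ and $j=0$ in \eqref{eq:trap} gives $s\leq h$. For $a\in A\setminus E$ and $l=\lfloor ja/h\rfloor$, it gives
\[
jT\leq(ja-lh)^2+slh\leq h^2+sja .
\]
Letting $j\to\infty$ shows that $T\leq sa$, so $s>0$ and $a>0$. For $b\in E$ we have $sb=Tz(b)\geq0$. Thus $0=\min A$. Taking $j=1$ now gives $T\leq F_h(a)$ for all $a\in A\setminus E$, and this set contains $A\setminus h\Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rad}]
Write $K=K(t)$, and let $\rho_n$ be the density of $S_n+W$. The function $\vartheta$ is even and $2$-periodic, and $\vartheta/2$ is the density of $W$ modulo $2$.

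Let $H'=1/\vartheta$ and $f(x)=H(x-n)$. Then $f(S_n+W)=K(S_n-n)+H(W)$ has variance at least $nK^2$. Its energy is $\EE\vartheta(W)^{-2}=K$. So $L_n(t)\geq K$ for every $n$.

For the upper bound, tensorisation and Gross's inequalities give
\[
\Ent_{\rho_n}(f^2)\leq2t\int f'^2\rho_n+\frac n2\int\big(f(x+1)-f(x-1)\big)^2\rho_{n-1}(x)\,dx .
\]
The squared increment is at most $\int_{x-1}^{x+1}f'^2\rho_n\cdot\int_{x-1}^{x+1}\rho_n^{-1}$. Therefore
\[
L_n(t)\leq\frac tn+\frac14\sup_yI_n(y),\qquad I_n(y)=\int_{y-1}^{y+1}\int_{-1}^1\frac{\rho_{n-1}(x)}{\rho_n(x+s)}\,ds\,dx .
\]
By symmetry and passage to subsequences, it suffices to show $\limsup I_n(y_n)\leq4K$ when $y_n/n\to v\in[0,\infty]$.

Suppose first that $v=\tanh\theta<1$. Choose $k_n\equiv n\pmod2$ with $|k_n-y_n|\leq1$, and put $p_n=\PP(S_n=k_n)$. Ratios of binomial coefficients give
\[
\frac{\PP(S_n=k_n+j)}{p_n}\to e^{-\theta j}\ \ (j\text{ even}),\qquad
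\frac{\PP(S_{n-1}=k_n+j)}{p_n}\to\frac{e^{-\theta j}}{\cosh\theta}\ \ (j\text{ odd}).
\]
By log-concavity, both ratios are at most $e^{C'(1+|j|)}$. So, locally uniformly in $x$,
\begin{align*}
\rho_n(k_n+x)/p_n&\to\tfrac12e^{t\theta^2/2-\theta x}\,\vartheta(x-t\theta),\\
\rho_{n-1}(k_n+x)/p_n&\to\tfrac12e^{t\theta^2/2-\theta x}\,\vartheta(x-1-t\theta)/\cosh\theta .
\end{align*}
The function $G(s)=\int_{-1}^1\vartheta(x-1)/\vartheta(x+s)\,dx$ is even. By periodicity,
\[
I_n(y_n)\to\int_{-1}^1\frac{e^{\theta s}}{\cosh\theta}G(s)\,ds=\int_{-1}^1\frac{\cosh\theta s}{\cosh\theta}G(s)\,ds\leq\int_{-1}^1G(s)\,ds=4K .
\]

Now suppose that $v\geq1$. The ratio $\rho_n(x+2)/\rho_n(x)$ is nonincreasing in $x$, because the binomial weights are log-concave and the Gaussian kernel has monotone likelihood ratios. At $x=n\tanh\theta$ it tends to $e^{-2\theta}$, for every $\theta>0$. So it tends to zero uniformly on $[y_n-2,\infty)$. Since $(\log\rho_n)''\geq-1/t$, on this half-line
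\[
(\log\rho_n)'(x)\leq\frac12\log\frac{\rho_n(x+2)}{\rho_n(x)}+\frac1t\leq-M_n
\]
for some $M_n\to\infty$. Finally $\rho_{n-1}(x)\leq2\rho_n(x+1)$, so
\[
I_n(y_n)\leq4\int_{-1}^1e^{-M_n(1-s)}\,ds\to0 .
\]
Thus $L_n(t)\to K$. Monotonicity in $n$ was noted before \eqref{eq:CW}.
\end{proof}

\end{document}
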